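# Quadratic convergence along the central path of second-order conic optimization in quasi-linear bit complexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mohammad-Nezhad and Terlaky proved that Newton's method converges quadratically to the optimal solution of a second-order conic optimization problem under three requirements: primal and dual nondegeneracy, knowledge of the optimal partition, and a barrier parameter below a threshold which can be doubly exponentially small. We show that, when work is measured in bit operations, quadratic convergence is available without any of them. We assume rational data, a constraint matrix of full row rank, the interior point condition, and a given starting point near the central path. We construct strictly feasible iterates whose duality gaps decrease quadratically from the first iteration, and which converge Q-quadratically to a maximally complementary optimal solution. With $n$ variables and input length $L$, a gap of $2^{-t}$ is reached in $\tilde O(n^3(L+t))$ bit operations, and the hidden constants are absolute. Up to logarithmic factors, this is the cost of one Newton step done by dense elimination on $(L+t)$-bit numbers. Each of our iterations consists of many Newton steps, almost all on numbers of $O(\log n)$ bits.

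**KEYWORDS** Second-order conic optimization; quadratic convergence; bit complexity; central path; maximally complementary optimal solution

**AMS CLASSIFICATION** 90C51, 90C25, 90C60

## 1. Introduction

A second-order conic optimization (SOCO) problem and its dual have the form

$$
(\mathrm P)\quad \min\{c^Tx \mid Ax=b,\ x\in\mathcal K\},\qquad
(\mathrm D)\quad \max\{b^Ty \mid A^Ty+s=c,\ s\in\mathcal K\},
$$

where

$$
\mathcal K:=\mathbb L_+^{n_1}\times\dots\times\mathbb L_+^{n_p},\qquad
\mathbb L_+^{n_i}:=\{v\in\mathbb R^{n_i}\mid v_1\ge\|v_{2:n_i}\|\},\qquad n:=\sum_{i=1}^p n_i .
$$

The matrix $A=(A_1,\dots,A_p)\in\mathbb R^{m\times n}$ and the vectors $x=(x^1;\dots;x^p)$, $s$ and $c$ are partitioned according to the cones. Interior point methods (IPMs) solve these problems by following the central path as its parameter $\mu$ tends to zero [22].

Newton's method for the optimality conditions is locally quadratically convergent under nondegeneracy and strict complementarity [1]. Nonsmooth reformulations dispense with strict complementarity [5, 14, 17]. Mohammad-Nezhad and Terlaky [20, Theorem 3.9] used the optimal partition instead, and they located the convergence region on the central path. Assuming primal and dual nondegeneracy and a correctly identified partition, they showed that Newton's method for a reduced problem converges quadratically from every central solution with

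$$
\mu<\min\Big\{p^{-1}\Big(4\sqrt2\,\beta_1\kappa\Big(\sqrt3+\tfrac{2p\sqrt{|\mathcal R|}}{\sigma_2}\big(1+\tfrac{2\sigma_3}{\sigma_2}\big)\Big)\Big)^{-1/\gamma},\ \tilde\mu\Big\}. \tag{1}
$$

Here $\mathcal R$ is a class of the partition, $\kappa$ and $\gamma$ come from a Hölderian error bound, and $\beta_1$ bounds an inverse Jacobian. The numbers $\sigma_1,\sigma_2,\sigma_3$ are condition numbers of the optimal set, and $\tilde\mu\le\sigma_1^2/(2p^2)$.

Later work has weakened the regularity assumptions. For nonlinear semidefinite optimization, Feng, Ding and Li [9] obtained quadratic convergence under a weak second-order condition and a weak constraint qualification. Mohammad-Nezhad, Sampourmahani and Terlaky [19] proved superlinear convergence of a higher-order IPM for semidefinite optimization under a predictor regularity condition. Both results apply in a region that depends on the instance. The iterative refinement scheme of Augustino et al. [2] reduces the gap of a possibly degenerate SOCO problem quadratically, but each of its iterations calls a SOCO solver.

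The benefit of quadratic convergence can be expressed in bit operations. Accuracy $2^{-t}$ generally requires numbers of $\Omega(t)$ bits. A Newton step by dense elimination at that precision costs $n^3t$ bit operations, up to logarithmic factors. Under quadratic convergence the last step dominates, so the total cost is quasi-linear in $t$. A linearly convergent IPM instead takes a number of steps proportional to $t$, and its cost grows like $t^2$. The finite precision analyses of IPMs known to us [6, 7, 10] give bounds that are at least quadratic in the number of digits. Theorem 3.9 of [20] removes one factor $t$, but only for nondegenerate problems and only after (1) holds. That can require $t>2^p$; see Example 4.2.

We remove this factor from the start. Under Assumptions 1–3 below (rational data, full row rank, interior points, and a starting point near the central path), Theorem 3.6 gives iterates with

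$$
\mu_0=\tfrac12,\qquad \mu_{k+1}=\mu_k^2\quad\text{for all }k\ge0,
$$

which converge Q-quadratically to a maximally complementary optimal solution. The first $k+1$ iterates cost $\tilde O(n^3(L+\log(1/\mu_k)))$ bit operations in total. Nondegeneracy, uniqueness, strict complementarity and the optimal partition play no role, and no condition number appears in the cost. We know of no earlier bound for SOCO that is both polynomial in the input length and quasi-linear in the number of digits. The improvement concerns bit operations only: the number of arithmetic operations in an iteration grows with $k$.

The method rests on one observation. After a suitable rescaling, the next $N$ halvings of $\mu$ can be computed from the leading $O(N\log n)$ bits of the data. This allows the recursion that Lehmer [18], Knuth [16] and Schönhage [24] developed for Euclid's algorithm, which has also been applied to lattice reduction [23]. Several other ingredients are borrowed:

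- Rescaling the current iterate to the center of the cone, and updating an inverse only partially, go back to Karmarkar [15]; see also [27].
- We treat rounding in the updated inverse as a backward error, as in [10].
- We vary barrier weights as in target-following methods [13]. Weighted blocks also appear in [8].
- For linear optimization, low precision solvers are used as building blocks in iterative refinement [11].

Section 2 collects facts on second-order cones, Newton's method and finite precision. Section 3 develops the algorithm and proves the main theorem. Section 4 treats the nondegenerate case and compares the result with (1). Section 5 lists open questions.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are binary unless written $\ln$. The constants in $O(\cdot)$ are absolute, and $\tilde O(T)$ means $O(T\log^{O(1)}(2T))$. We write $\mathrm{poly}$ for a quantity of size $(2n)^{O(1)}$, and $z=(x;y;s)$ for a primal-dual solution.

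## 2. Preliminaries

**Assumption 1.** The data $A,b,c$ are rational, and $\operatorname{rank}A=m$.

**Assumption 2.** There is a feasible solution with $x,s\in\operatorname{int}\mathcal K$.

The Jordan product is defined blockwise by $x^i\circ s^i:=((x^i)^Ts^i;\ x^i_1s^i_{2:n_i}+s^i_1x^i_{2:n_i})$. Its identity $e$ has blocks $(1;0)$. For $\mu>0$, the central solution $z(\mu)$ is the unique solution of

$$
Ax=b,\qquad A^Ty+s=c,\qquad x\circ s=\mu e,\qquad x,s\in\operatorname{int}\mathcal K .
$$

Its duality gap is $p\mu$. As $\mu\downarrow0$, it converges to a maximally complementary optimal solution $z^*$, that is, a point in the relative interior of the optimal set [26, Corollary 3.5].

### 2.1. Algebra of second-order cones

The following facts can be found in [1]. Let $R_i:=\operatorname{diag}(1,-1,\dots,-1)$, of order $n_i$. A block $v\in\mathbb R^{n_i}$ has the eigenvalues $v_1\pm\|v_{2:n_i}\|$. Their squares sum to $2\|v\|^2$, and their product is $\det v:=v^TR_iv$. For $v$ in the interior of the cone,

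$$
v^{-1}=\frac{R_iv}{\det v},\qquad
v^{1/2}=\frac{v+\sqrt{\det v}\,(1;0)}{\sqrt{2(v_1+\sqrt{\det v})}},\qquad
Q(v):=2vv^T-(\det v)R_i. \tag{2}
$$

These operations extend blockwise to $\mathbb R^n$. We denote the extreme eigenvalues over all blocks by $\lambda_{\min}$ and $\lambda_{\max}$.

For $w\in\operatorname{int}\mathcal K$, the symmetric matrix $Q(w)$ maps $\mathcal K$ onto itself, and its eigenvalues lie in $[\lambda_{\min}(w)^2,\lambda_{\max}(w)^2]$. Moreover, for $v\in\operatorname{int}\mathcal K$,

$$
Q(w)e=w^2,\qquad Q(w)w^{-2}=e,\qquad (Q(w)v)^{-1}=Q(w)^{-1}v^{-1}. \tag{3}
$$

### 2.2. Newton's method for a weighted barrier

The function $F_i(v):=-\ln\det v$ is a standard self-concordant barrier with parameter $2$. Its derivatives are

$$
\nabla F_i(v)=-2v^{-1},\qquad \nabla^2F_i(v)=2Q(v^{-1})=4v^{-1}(v^{-1})^T-\frac{2}{\det v}R_i . \tag{4}
$$

For $\rho>0$ and weights $\omega_i\ge1$, consider the standard self-concordant function

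$$
f(y):=-2\rho\,b^Ty+\sum_{i=1}^p\omega_iF_i(s^i),\qquad s:=c-A^Ty\in\operatorname{int}\mathcal K .
$$

Write $H:=\nabla^2f(y)$. Let $\|\cdot\|_y$ be the norm defined by $H$, let $\|\cdot\|_y^*$ be its dual, and let $\|\cdot\|_{s^i}$ be the norm defined by $\nabla^2F_i(s^i)$. The Newton decrement is $\delta(y):=\|\nabla f(y)\|_y^*$. We have

$$
\|\Delta\|_y^2=\sum_i\omega_i\|A_i^T\Delta\|_{s^i}^2,\qquad
\Big\|\sum_i\theta_iA_i\nabla F_i(s^i)\Big\|_y^*\le\Big(2\sum_i\frac{\theta_i^2}{\omega_i}\Big)^{1/2} \tag{5}
$$

for all real $\theta_i$. The inequality follows from Cauchy–Schwarz, because each $\nabla F_i$ has dual local norm $\sqrt2$.

We use two properties of standard self-concordant functions [21, Section 4.1].

**(S1)** If $r:=\|\Delta\|_y<1$, then $y+\Delta$ is in the domain, and $(1-r)^2H\preceq\nabla^2f(y+\Delta)\preceq(1-r)^{-2}H$.

**(S2)** If $\delta(y)<1$, then $f$ has a unique minimizer $\hat y$, and $\|\hat y-y\|_y\le\delta(y)/(1-\delta(y))$.

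Put $\hat s:=c-A^T\hat y$ and $\hat x^i:=(\omega_i/\rho)(\hat s^i)^{-1}$. Then $A\hat x=b$. With unit weights, $(\hat x;\hat y;\hat s)=z(1/\rho)$.

If $\delta(y)\le1/20$, then (S1) and (S2) give $s\pm2(\hat s-s)\in\mathcal K$. Hence

$$
\tfrac12\lambda(s)\le\lambda(\hat s)\le\tfrac32\lambda(s)\qquad\text{for }\lambda=\lambda_{\min}\text{ and }\lambda=\lambda_{\max}. \tag{6}
$$

**Lemma 2.1.** *Let $\delta:=\delta(y)\le1/20$, and let $M$ be symmetric with $0.9H^{-1}\preceq M\preceq1.1H^{-1}$. Put $y^+:=y-M\nabla f(y)+\xi$, where $\|\xi\|_y\le\epsilon\le10^{-3}$. Then*

$$
\|y^+-y\|_y\le0.056,\qquad \delta(y^+)\le\delta/4+2\epsilon .
$$

*If $M=H^{-1}$, then also $\delta(y^+)\le2\delta^2+2\epsilon$.*

*Proof.* Let $\Delta:=y^+-y$. Then $r:=\|\Delta\|_y\le1.1\delta+\epsilon\le0.056$. Integrating (S1) along the step gives

$$
\|\nabla f(y^+)-\nabla f(y)-H\Delta\|_y^*\le\frac{r^2}{1-r}.
$$

A second use of (S1) yields

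$$
\delta(y^+)\le\frac{\|\nabla f(y)+H\Delta\|_y^*}{1-r}+\frac{r^2}{(1-r)^2}.
$$

The first numerator is at most $\delta/10+\epsilon$. When $M=H^{-1}$, it is at most $\epsilon$, and $r\le\delta+\epsilon$. Substitution gives both bounds. □

As is usual for feasible path-following methods, a starting point is part of the input.

**Assumption 3.** A rational $y^0$ is given with $c-A^Ty^0\in\operatorname{int}\mathcal K$ and $\delta(y^0)\le1/20$, for unit weights and $\rho=1$.

A starting point for another rational value of $\rho$ is covered by replacing $b$ with $\rho b$. We let $L\ge n$ be the total binary length of $A$, $b$, $c$ and $y^0$.

### 2.3. Finite precision

Arithmetic operations, greatest common divisors and rounded square roots of $B$-bit numbers take $\tilde O(B)$ bit operations [4]. We multiply matrices by the classical method.

A number has *length* at most $B$ if it is an integer multiple of $2^{-B}$ with absolute value at most $2^B$. The length of an array is the largest length of an entry.

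The next statement is the standard error bound for Cholesky factorization followed by triangular inversion [12, Chapters 8 and 10].

**Lemma 2.2.** *Let $B\ge\log(2n)$. Let $S$ be a symmetric matrix of order at most $n$ with eigenvalues in $[2^{-B},2^B]$. From the leading $O(B)$ bits of $S$, one can compute a matrix $U$ of length $O(B)$ with $\|USU^T-I\|\le2^{-B}$, using $O(n^3)$ operations on $O(B)$-bit numbers.*

In particular, $U^TU$ approximates $S^{-1}$ with relative error at most $2^{-B}$.

## 3. Quadratic convergence along the central path

We transform the data so that the current central solution is always close to $x=s=e$. Progress along the path is then recorded in the transformations.

### 3.1. Rescalings and normalized data

A *triple* is a data set $D=(A,b,c)$, with norm $\|D\|:=\|A\|+\|b\|+\|c\|$. In Sections 3.1–3.3, these letters refer to an arbitrary triple of the given dimensions.

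A *rescaling* $\Phi=(U,\bar y,G,\rho)$ consists of a nonsingular $m\times m$ matrix $U$, a vector $\bar y\in\mathbb R^m$, a product $G$ of matrices $Q(w)$ with $w\in\operatorname{int}\mathcal K$, and a *factor* $\rho>0$. It acts linearly on triples by

$$
\Phi D:=\big(UAG,\ \rho\,Ub,\ G^T(c-A^T\bar y)\big).
$$

The composition of two rescalings is the rescaling

$$
\Phi_2\Phi_1=(U_2U_1,\ \bar y_1+U_1^T\bar y_2,\ G_1G_2,\ \rho_1\rho_2). \tag{7}
$$

**Lemma 3.1.** *If $(x';y';s')$ is the central solution of $\Phi D$ for $\mu=1$, then the central solution of $D$ for $\mu=1/\rho$ is*

$$
x=Gx'/\rho,\qquad y=\bar y+U^Ty',\qquad s=G^{-T}s' .
$$

*Proof.* The linear equations follow by substitution. Both $G$ and $G^{-T}$ preserve $\operatorname{int}\mathcal K$. By (3), $(Gx')^{-1}=G^{-T}(x')^{-1}=s$. Thus $x\circ s=e/\rho$. □

Fix $\eta:=10^{-3}$, and define

$$
\nu(D):=\max\{\|AA^T-I\|,\ \|b-Ae\|,\ \|c-e\|\}.
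$$

We call $D$ *normalized* if $\nu(D)\le\eta$. If $\nu(D)\le1$ and $\|D'-D\|\le1$, then $\|A\|\le\sqrt2$ and $\|e\|=\sqrt p$ give

$$
\nu(D')\le\nu(D)+4n\|D'-D\| . \tag{8}
$$

**Lemma 3.2.** *If $\nu(D)\le2\eta$, then $\delta(0)\le1/50$ for unit weights and $\rho=1$.*

*Proof.* Write $\nu:=\nu(D)$. The eigenvalues of $c$ are within $\sqrt2\,\nu$ of $1$, so $\|c^{-1}-e\|\le2\nu$. Consequently,

$$
\|\nabla f(0)\|=2\|Ac^{-1}-b\|\le7\nu,\qquad \nabla^2f(0)=2AQ(c^{-1})A^T\succeq I .
$$

It follows that $\delta(0)\le14\eta<1/50$. □

Conversely, a point near the central path yields a normalized triple.

**Lemma 3.3.** *Take unit weights, $\rho\in\{1,2\}$ and $B\ge\log(2n)$. Suppose that $\|D\|\le2^B$, that $\delta(y)\le1/20$, and that the eigenvalues of $AA^T$ and of $c-A^Ty$ lie in $[2^{-B},2^B]$. From the leading $O(B)$ bits of $D$ and $y$, one can compute in $\tilde O(n^3B)$ bit operations*

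*(a) an approximation of the central solution of $D$ for $\mu=1/\rho$, with error at most $2^{-B}$;*

*(b) a rescaling $\Phi$ with factor $\rho$ and length $O(B)$ such that $\nu(\Phi D)\le\eta/2$.*

*Proof.* Consider any point with decrement at most $1/20$. By (6), the eigenvalues of its slack lie between $2^{-O(B)}$ and $2^{O(B)}$. The same holds for the eigenvalues of its Hessian, and the point has norm $2^{O(B)}$.

Fix a large absolute constant $C$, and put $\epsilon:=2^{-CB}$. By Lemma 2.2, a Newton step at such a point can be computed with error $\|\xi\|_y\le\epsilon$ by $O(n^3)$ operations on $O(B)$-bit numbers. By Lemma 2.1, after $j$ steps we have $4\delta\le\max\{5^{-2^j},16\epsilon\}$. Hence $O(\log(2B))$ steps give $\delta\le4\epsilon$.

Now (S2) and (2) provide approximations of $\hat y$, $\hat s$, $\hat x=\hat s^{-1}/\rho$ and $\hat s^{-1/2}$. They have length $O(B)$ and error $2^{O(B)}\epsilon$, where the constant in the error does not depend on $C$. This proves (a).

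For (b), let $\bar y$ and $w$ be the approximations of $\hat y$ and $\hat s^{-1/2}$. For large $C$ we have $w\in\operatorname{int}\mathcal K$. Put $G:=Q(w)$, and use Lemma 2.2 to find $U$ with

$$
\|UAG^2A^TU^T-I\|\le\eta/2 .
$$

Then $U$ is nonsingular and $\|U\|\le2^{O(B)}$, again independently of $C$. By (3) and $A\hat s^{-1}=\rho b$, the other two residuals of $\Phi:=(U,\bar y,G,\rho)$ are

$$
\rho\,Ub-UAGe=UA(\hat s^{-1}-w^2),
$$

$$
G(c-A^T\bar y)-e=Q(w)(c-A^T\bar y)-Q(\hat s^{-1/2})\hat s .
$$

Both have norm $2^{O(B)}\epsilon$, which is at most $\eta/2$ when $C$ is large. □

### 3.2. Halving the barrier parameter in low precision

For normalized data, the central path between $\mu=1$ and $\mu=1/2$ is well conditioned. To cross this interval in $\tilde O(n^3)$ operations, we update the inverse Hessian only in blocks that have moved. Large blocks are expensive to update, so we temporarily give them large weights, which limits their movement.

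**Lemma 3.4.** *Let $D$ have length $O(\log(2n))$ and satisfy $\nu(D)\le2\eta$. In $\tilde O(n^3)$ bit operations one can compute a rescaling $\Phi$ with factor $2$ such that $\nu(\Phi D)\le\eta/2$. Its length is at most $C_0\log(2n)$, where $C_0$ is an absolute constant that does not depend on the length of $D$.*

*Proof.* We describe a sequence of inexact Newton steps, bound the conditioning along it, and then implement it.

*The steps.* Put $\bar u:=\lceil\sqrt n\,\rceil$ and $h:=10^{-3}$. For $1\le u\le\bar u$, use the weights

$$
\omega_i:=1+(u^2-1)\frac{n_i}{n}.
$$

Since $\omega_i\ge u^2n_i/n$, we have

$$
\sum_i\frac{n_i^2}{\omega_i}\le\frac{n^2}{u^2},\qquad \sum_i\omega_i\le2\bar u^2 . \tag{9}
$$

Start from $y=0$ and $u=\rho=1$, and change the parameters in three phases:

1. Increase $u$ from $1$ to $\bar u$ in increments of $h$.
2. Increase $\rho$ from $1$ to $2$ in increments of $h/\bar u$.
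3. Decrease $u$ from $\bar u$ to $1$ in decrements of $h$.

After each change, take one step as in Lemma 2.1 with $\epsilon=10^{-3}$. There are $O(\sqrt n)$ steps.

We claim that $\delta\le1/50$ before each change. This holds initially by Lemma 3.2. A change of $u$ alters $\omega_i$ by at most $3uhn_i/n\le3h\omega_i$. By (5) and (9), the gradient changes by at most $3\sqrt2\,h\le5h$ in the dual local norm. The new decrement is therefore at most $(\delta+5h)/\sqrt{1-3h}$.

When $\rho$ is changed to $\rho'$, the new gradient is

$$
\frac{\rho'}{\rho}\nabla f(y)+\Big(\frac{\rho'}{\rho}-1\Big)\sum_i\omega_iA_i\nabla F_i(s^i),
$$

and the Hessian is unchanged. By (5) and (9), the new decrement is at most $(1+h)\delta+2h$.

In both cases the decrement is at most $1/20$. The next step reduces it to at most $1/80+2\epsilon<1/50$, which proves the claim.

*Conditioning.* Put $x^\circ:=e+A^T(AA^T)^{-1}(b-Ae)$. Then $Ax^\circ=b$, and the eigenvalues of $x^\circ$ and $c$ lie in $[1/2,2]$. For any of the parameters above, let $\hat x,\hat s$ correspond to the minimizer of $f$. The vectors $\hat x-x^\circ$ and $\hat s-c$ are orthogonal, so

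$$
c^T\hat x+(x^\circ)^T\hat s=\frac1\rho\sum_i\omega_i+c^Tx^\circ=O(n).
$$

Since $c-e/2$ and $x^\circ-e/2$ belong to $\mathcal K$, the left side is at least $(\lambda_{\max}(\hat x)+\lambda_{\max}(\hat s))/4$. Also $\hat s^i=(\omega_i/\rho)(\hat x^i)^{-1}$. Hence all eigenvalues of $\hat s$ lie between $1/O(n)$ and $O(n)$.

By (6), the same is true of the slack at every step. Thus $\|y\|\le\mathrm{poly}$, and the eigenvalues of each $\omega_i\nabla^2F_i(s^i)$ lie in $[1/\mathrm{poly},\mathrm{poly}]$.

Given a suitable $M$ of length $O(\log(2n))$, a step can therefore be computed with $\|\xi\|_y\le10^{-3}$ by $O(n^2)$ operations on $O(\log(2n))$-bit numbers. We round $y$ to this precision and compute $s=c-A^Ty$ exactly.

*Maintaining $M$.* Store reference values $(\bar\omega_i,\bar s^i)$, initially $(1,c^i)$, and let

$$
\bar H:=\sum_i\bar\omega_iA_i\nabla^2F_i(\bar s^i)A_i^T .
$$

Before each step, *refresh* every block for which

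$$
|\omega_i/\bar\omega_i-1|>0.01\qquad\text{or}\qquad\|s^i-\bar s^i\|_{\bar s^i}>0.01,
$$

by replacing its reference values with the current ones. Afterwards, (S1) for the functions $F_i$ gives $0.97\bar H\preceq H\preceq1.04\bar H$.

By (4), refreshing block $i$ adds $2(n_i+1)$ signed rank-one terms to $\bar H$. Each term is specified by rationals of $O(\log(2n))$ bits. We add the positive terms first. Every intermediate matrix then dominates the old or the new $\bar H$, so its eigenvalues lie in $[\lambda,\mathrm{poly}]$ for a common $\lambda\ge1/\mathrm{poly}$.

For each term, apply the Sherman–Morrison formula to $M$ exactly, and round the result symmetrically. This takes $O(n^2)$ operations. To initialize $M$, start from $M=I$ and pass in the same way from $I$ to the first $\bar H$, using $O(n)$ rank-one terms.

To bound the effect of rounding, write $M^{-1}=S+E$, where $S$ is the current intermediate matrix. An exact update changes $S$ and leaves $E$ unchanged. A rounding error $\Delta$ in $M$ changes $E$ by at most $2\|S+E\|^2\|\Delta\|$, provided that $\|S+E\|\|\Delta\|\le1/2$.

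There are at most $O(n^{3/2})$ updates, even if every block is refreshed at every step. Hence $O(\log(2n))$ bits suffice to keep $\|E\|\le\lambda/100$ throughout. This gives $0.9H^{-1}\preceq M\preceq1.1H^{-1}$ at every step, as required.

*Counting the updates.* Each step starts with $\|s^i-\bar s^i\|_{\bar s^i}\le0.01$. By (S1), its slack change satisfies $\|\Delta s^i\|_{\bar s^i}\le2\|\Delta s^i\|_{s^i}$. So block $i$ is refreshed only when the sum of $|\Delta\ln\omega_i|+\|\Delta s^i\|_{s^i}$, taken since its reference values were last set, is at least $1/200$. The number of rank-one updates is thus

$$
O\Big(n+\sum_{\text{steps}}\sum_i n_i\big(|\Delta\ln\omega_i|+\|\Delta s^i\|_{s^i}\big)\Big).
$$

Each $\ln\omega_i$ has total variation $O(\log(2n))$. For a single step, Cauchy–Schwarz, (5) and (9) give

$$
\sum_in_i\|\Delta s^i\|_{s^i}\le\Big(\sum_i\frac{n_i^2}{\omega_i}\Big)^{1/2}\|\Delta y\|_y\le\frac nu .
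$$

These bounds sum to $O(n\log(2n))$ in phases 1 and 3, and to $O(n)$ in phase 2. There are consequently $O(n\log(2n))$ updates, and the three phases cost $\tilde O(n^3)$ bit operations.

At the end the weights are one, $\rho=2$ and $\delta(y)\le1/50$. Apply Lemma 3.3(b). The conditioning bounds allow $B=O(\log(2n))$, with a constant that does not depend on the length of $D$. □

### 3.3. Many halvings by recursion

Call a rescaling *elementary* if it is produced by Lemma 3.4. Fix a positive integer $B_0=O(\log(2n))$ such that every elementary rescaling has norm at most $2^{B_0}$ as a linear map on triples. Put

$$
\varepsilon_N:=\frac{\eta}{8n}\,2^{-(B_0+1)N}.
$$

Let $[D]_N$ be obtained by rounding each entry of $D$ to $O(N\log(2n))$ binary places, so that $\|[D]_N-D\|\le\varepsilon_N/2$. For $N$ a power of two, define the following procedure.

**Procedure** $\mathrm{Advance}(\tilde D,N)$

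1. If $N=1$, return the rescaling of Lemma 3.4 for $\tilde D$.
2. Compute $\Phi_1:=\mathrm{Advance}([\tilde D]_{N/2},\,N/2)$.
3. Compute $\Phi_2:=\mathrm{Advance}([\Phi_1\tilde D]_{N/2},\,N/2)$.
4. Return $\Phi_2\Phi_1$.

The products in steps 3 and 4 are formed exactly. Although the procedure sees only rounded data, its output is valid for the exact data.

**Lemma 3.5.** *Let $D$ be normalized, and let $\tilde D=[D']_N$ for some $D'$ with $\|D'-D\|\le\varepsilon_N/2$. Then $\mathrm{Advance}(\tilde D,N)$ returns a composition $\Phi$ of $N$ elementary rescalings such that $\Phi D$ is normalized. The rescaling $\Phi$ has factor $2^N$ and length $O(N\log(2n))$. It is computed in $\tilde O(n^3N)$ bit operations.*

*Proof.* We use induction on $N$. Note that $\|\tilde D-D\|\le\varepsilon_N$.

If $N=1$, then (8) gives $\nu(\tilde D)\le2\eta$, so Lemma 3.4 applies. Using (8) again,

$$
\nu(\Phi D)\le\nu(\Phi\tilde D)+4n\,2^{B_0}\varepsilon_1\le\frac\eta2+\frac\eta4<\eta .
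$$

Let $N>1$. Since $\varepsilon_N\le\varepsilon_{N/2}/2$, the induction hypothesis applies to the first call, and $\Phi_1D$ is normalized. By linearity,

$$
\|\Phi_1\tilde D-\Phi_1D\|\le2^{B_0N/2}\varepsilon_N=2^{-N/2}\varepsilon_{N/2}\le\varepsilon_{N/2}/2 .
$$

The induction hypothesis therefore applies to the second call, with $\Phi_1D$ in place of $D$. It follows that $\Phi_2\Phi_1D$ is normalized.

The factor and the length of $\Phi$ follow from (7). The triple $\tilde D$ is close to a normalized triple, so it also has length $O(N\log(2n))$. Apart from its two recursive calls, the procedure thus performs $O(n^3)$ operations on numbers of $O(N\log(2n))$ bits. Its cost satisfies

$$
T(1)=\tilde O(n^3),\qquad T(N)\le2T(N/2)+\tilde O(n^3N),
$$

and hence $T(N)=\tilde O(n^3N)$. □

### 3.4. Quadratic convergence to an optimal solution

We return to the original data. Starting from $\mu=2^{-N}$, a call with $N$ halvings squares $\mu$. This leads to the main result.

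**Theorem 3.6.** *Let Assumptions 1–3 hold, and put $\mu_k:=2^{-2^k}$. There is a deterministic algorithm which generates rational, strictly feasible solutions $z^{(k)}=(x^{(k)};y^{(k)};s^{(k)})$, $k\ge0$, with the following properties.*

*(i) For every $k$, the iterate and its normalized gap $g_k:=(x^{(k)})^Ts^{(k)}/p$ satisfy*

$$
\|z^{(k)}-z(\mu_k)\|\le\mu_k^2,\qquad |g_k-\mu_k|\le\mu_k/10 .
$$

*In particular, $g_0\le0.55$ and $g_{k+1}\le\frac32g_k^2$ for all $k\ge0$.*

*(ii) The iterates $z^{(0)},\dots,z^{(k)}$ are computed in $\tilde O(n^3(L+2^k))$ bit operations in total. Hence, for every $t\ge1$, a strictly feasible solution with duality gap at most $2^{-t}$ is obtained in*

$$
\tilde O\big(n^3(L+t)\big)
$$

*bit operations.*

*(iii) The iterates converge Q-quadratically to the maximally complementary optimal solution $z^*$. More precisely, the ratio $\|z^{(k+1)}-z^*\|/\|z^{(k)}-z^*\|^2$ has a finite positive limit.*

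*Proof.* *Size bounds.* Gaussian elimination finds a nonsingular $m\times m$ submatrix $A_I$ and its exact inverse by $O(n^3)$ operations on rationals of $O(L)$ bits [25, Sections 3.2 and 3.3]. In particular, the eigenvalues of $AA^T$ lie between $2^{-O(L)}$ and $2^{O(L)}$.

The entries of $c-A^Ty^0$ have absolute value $2^{O(L)}$ and a common denominator $2^{O(L)}$. Its block determinants are positive, so its eigenvalues also lie between $2^{-O(L)}$ and $2^{O(L)}$. By (6), the same holds for $s(1)$ and $x(1)=s(1)^{-1}$.

For $0<\mu\le1$, the orthogonality of $x(\mu)-x(1)$ and $s(\mu)-s(1)$ gives

$$
x(\mu)^Ts(1)+x(1)^Ts(\mu)=p(1+\mu).
$$

Together with $x(\mu)=\mu s(\mu)^{-1}$, this shows that

$$
\text{all eigenvalues of }x(\mu)\text{ and }s(\mu)\text{ lie in }\big[\mu\,2^{-O(L)},\ 2^{O(L)}\big]. \tag{10}
$$

*The rescalings.* Let $D$ be the original triple. Apply Lemma 3.3(b) to $D$ and $y^0$, with $\rho=1$ and $B=O(L)$. This gives a rescaling $\Psi$ with factor $1$ such that $\Psi D$ is normalized. Define

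$$
\Psi_0:=\mathrm{Advance}([\Psi D]_1,1)\,\Psi,\qquad
\Psi_{k+1}:=\mathrm{Advance}([\Psi_kD]_{2^k},2^k)\,\Psi_k .
$$

By Lemma 3.5 and induction, $\Psi_kD$ is normalized, and $\Psi_k$ has factor $2^{2^k}=1/\mu_k$. The length of $\Psi_k$ is $O(\ell_k)$, where $\ell_k:=L+2^k\log(2n)$.

We form $\Psi_kD$ exactly. Its entries have $O(\ell_k)$ bits when written over the common denominator of $D$ times a power of two. Producing $\Psi_k$ and $\Psi_kD$ from their predecessors therefore costs $\tilde O(n^3\ell_k)$ bit operations.

*The iterates.* By Lemma 3.2, we may apply Lemma 3.3(a) to $\Psi_kD$ with $y=0$, $\rho=1$ and $B=C\ell_k$, where $C$ is a large absolute constant. Map the result back by the first two formulas of Lemma 3.1. This gives approximations $\tilde x$ of $x(\mu_k)$ and $y^{(k)}$ of $y(\mu_k)$.

Set $s^{(k)}:=c-A^Ty^{(k)}$. Obtain $x^{(k)}$ by adding $A_I^{-1}(b-A\tilde x)$ to the coordinates of $\tilde x$ indexed by $I$. Both systems of linear equations now hold exactly, and

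$$
\|z^{(k)}-z(\mu_k)\|\le2^{O(\ell_k)}\,2^{-C\ell_k},
$$

where the first exponent does not depend on $C$. For $C$ large enough, (10) shows that $z^{(k)}$ is strictly feasible and satisfies both displayed inequalities in (i). Moreover,

$$
g_{k+1}\le1.1\,\mu_k^2\le\frac{1.1}{0.81}\,g_k^2\le\tfrac32g_k^2 .
$$

Forming $z^{(k)}$ also costs $\tilde O(n^3\ell_k)$. Summing over the iterations gives the first bound in (ii). The second follows by taking the least $k$ with $2^k\ge t+\log(2p)$.

*Convergence.* The function $\varphi(\mu):=\|z(\mu)-z^*\|$ is semi-algebraic and tends to zero as $\mu\downarrow0$. It is bounded below by a positive multiple of $\mu$, because

$$
p\mu=c^T(x(\mu)-x^*)-b^T(y(\mu)-y^*).
$$

The germ of a semi-algebraic function at $0^+$ is an algebraic Puiseux series [3, Theorem 3.14]. Hence $\varphi(\mu)=(a+o(1))\mu^q$ for some $a>0$ and $0<q\le1$. By (i),

$$
\|z^{(k)}-z^*\|=(a+o(1))\,\mu_k^q .
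$$

Since $\mu_{k+1}=\mu_k^2$, the ratio in (iii) tends to $1/a$. □

**Remark 1.** Parts (i) and (ii) are uniform over all instances satisfying Assumptions 1–3. The numbers $a$ and $q$ behind part (iii) depend on the instance. On a degenerate problem, an iterate may therefore have far fewer correct digits than its objective value has.

**Remark 2.** The theorem does not say that the Newton iteration of [20] converges on degenerate problems. Our iteration $k$ contains $2^k$ low precision halvings. In a model that charges one unit for each arithmetic operation, the iteration of [20] is much cheaper wherever it applies.

**Remark 3.** If all $n_i=1$, the problem is a linear optimization problem. Classical partial updating reaches a gap of $2^{-O(L)}$ with $O(n^3L)$ arithmetic operations on $O(L)$-bit numbers [27]. Under Assumptions 1–3, Theorem 3.6 reaches it with $\tilde O(n^3L)$ bit operations.

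## 4. Discussion

### 4.1. Explicit bounds under the nondegeneracy conditions

Under the nondegeneracy conditions of [20], the optimal solution is unique, and the distance to it can be bounded at every iteration. Define

$$
\alpha:=\min\Big\{1,\ \min_{v\in\operatorname{Ker}A,\ \|v\|=1}\|s^*\circ v\|,\ \min_{v\in\operatorname{Range}A^T,\ \|v\|=1}\|x^*\circ v\|\Big\},
$$

where a minimum over the empty set is $+\infty$.

Primal nondegeneracy means that $\operatorname{Ker}A$ and the tangent space of $\mathcal K$ at $x^*$ together span $\mathbb R^n$. The orthogonal complement of that tangent space is $\{v\mid x^*\circ v=0\}$. Indeed, in block $i$ both spaces equal $\{0\}$, the line through $R_i(x^*)^i$, or $\mathbb R^{n_i}$, according as $(x^*)^i$ is interior, a nonzero boundary point, or zero. The dual condition is analogous. Thus the two nondegeneracy conditions hold exactly when $\alpha>0$.

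**Corollary 4.1.** *Let Assumptions 1–3 and the primal and dual nondegeneracy conditions hold. Then*

$$
\|z^{(k)}-z^*\|\le2^{O(L)}\,\alpha^{-1}\,2^{-2^{k-1}}\qquad\text{for all }k\ge0 .
$$

*A strictly feasible solution within distance $2^{-t}$ of $z^*$ is therefore obtained in $\tilde O(n^3(L+\log(1/\alpha)+t))$ bit operations.*

*Proof.* We use the familiar quadratic growth argument. Write $x:=x(\mu)$ and $s:=s(\mu)$, with $\mu\le1$. By (10), some $\Lambda=2^{O(L)}$ bounds the eigenvalues of $x$, $s$, $x^*$ and $s^*$.

The map $v\mapsto s^*\circ v$ is symmetric and positive semidefinite, with norm at most $\Lambda$. Also $\Lambda x-x\circ x\in\mathcal K$ and $s^*\circ x^*=0$. Hence

$$
\alpha^2\|x-x^*\|^2\le\|s^*\circ x\|^2\le\Lambda\,x^T(s^*\circ x)=\Lambda\,(x\circ x)^Ts^*\le\Lambda^2x^Ts^* .
$$

Similarly, $\alpha^2\|s-s^*\|^2\le\Lambda^2s^Tx^*$. By orthogonality, $x^Ts^*+s^Tx^*=p\mu$. Finally, $\|y(\mu)-y^*\|\le2^{O(L)}\|s-s^*\|$. These inequalities give $\|z(\mu)-z^*\|\le2^{O(L)}\alpha^{-1}\sqrt\mu$, and Theorem 3.6 completes the proof. □

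### 4.2. Magnitude of the threshold and of the cost

It is noted in [20, Section 4.2] that $\sigma_1$ can be doubly exponentially small. The following form of the well-known repeated squaring construction shows that this happens for nondegenerate problems as well.

**Example 4.2.** Let $p=m+1$, and put $y_0:=1/2$. Consider the dual problem of maximizing $-(y_1+\dots+y_m)$ subject to

$$
s^i=(y_i+1;\ y_i-1;\ 2y_{i-1})\in\mathbb L_+^3\quad(1\le i\le m),\qquad s^{p}=y_m\ge0 .
$$

All data belong to $\{0,\pm1,\pm2\}$. An interior feasible solution is given by $y_i=1/2$ for all $i$, together with $x^i=(1;0;0)$ for $i<m$, $x^m=(1/2;0;0)$ and $x^p=1/2$.

The $i$th constraint is $y_i\ge y_{i-1}^2$, so $y_i^*=2^{-2^i}$. The primal optimal solution is

$$
(x^*)^i=\tfrac12\theta_iR_i(s^*)^i\quad(1\le i\le m),\qquad (x^*)^p=0,
$$

where $\theta_m=1$ and $\theta_i=1+2y_i^*\theta_{i+1}$. The vectors $A_iR_i(s^*)^i$, $i\le m$, form a nonsingular triangular matrix. This gives both rank conditions of [20, Theorem 2.4], so the problem is primal and dual nondegenerate.

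The last block gives $\sigma_1=2^{-2^m}$. Therefore (1) requires

$$
\mu<2^{-2^p}.
$$

The interior solution above has eigenvalues bounded above and away from zero by absolute constants. By the orthogonality argument used for (10), the eigenvalues of $s(1)$ lie between $1/O(p)$ and $O(p)$. Rounding $y(1)$ thus satisfies Assumption 3 with $L$ polynomial in $p$.

For $t\le2^p$, the central solution at $\mu=2^{-t}$ is outside the region (1). Theorem 3.6 nevertheless reaches that gap in $p^{O(1)}\tilde O(t)$ bit operations. Taking the product with [20, Example 2.6], which adds two cones, gives a nondegenerate instance with the same behavior that also fails strict complementarity.

The dependence on $t$ in Theorem 3.6 is optimal up to logarithmic factors, when solutions are written as binary fractions. Consider

$$
\min\{x_1\mid x_2=x_3=1,\ x\in\mathbb L_+^3\},
$$

whose optimal value is $\sqrt2$. Suppose that a feasible solution has gap at most $2^{-t}$ and that $x_1$ is rational with denominator $d$. Then

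$$
d^{-2}\le x_1^2-2\le4\cdot2^{-t},
$$

so writing $x_1$ takes at least $t/2-1$ bits.

The same inequality applies to every iterate of a feasible method. If such a method writes out each iterate and reduces the gap by at most a fixed factor per iteration, it uses $\Omega(t^2)$ bit operations. The recursion of Section 3.3 avoids this because it forms only $O(\log t)$ solutions of the original problem.

## 5. Conclusion and future studies

For rational SOCO problems with full row rank, interior points and a starting point near the central path, the barrier parameter can be squared at every iteration. The total bit cost is that of one dense Newton step at the final precision, up to logarithmic factors. The iterates converge Q-quadratically to a maximally complementary optimal solution. In the bit model, this removes the nondegeneracy conditions, the identification of the optimal partition, and the threshold (1) from the result of [20].

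We have not optimized the constants or the dependence on $n$, and we report no numerical experiments. It would be useful to know whether $n^3$ can be replaced by the cost of fast matrix multiplication, and whether the recursion can exploit sparsity, which our rescalings destroy. Another question is whether the same bound holds when Assumption 3 is replaced by an arbitrary rational interior solution.

## References

[1] F. Alizadeh and D. Goldfarb, *Second-order cone programming*, Mathematical Programming, 95 (2003), pp. 3–51.

[2] B. Augustino, A. Harkness, M. Mohammadisiahroudi, G. Nannicini, T. Terlaky, and L. Zuluaga, *Quantum interior point methods for second-order cone optimization problems*, arXiv:2612.29163, 2026.

[3] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, Springer, second ed., 2006.

[4] R. P. Brent and P. Zimmermann, *Modern Computer Arithmetic*, Cambridge University Press, 2010.

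[5] Z. X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM Journal on Optimization, 19 (2008), pp. 370–396.

[6] F. Cucker, J. Peña, and V. Roshchina, *Solving second-order conic systems with variable precision*, Mathematical Programming, 150 (2015), pp. 217–250.

[7] E. de Klerk and F. Vallentin, *On the Turing model complexity of interior point methods for semidefinite programming*, SIAM Journal on Optimization, 26 (2016), pp. 1944–1961.

[8] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, in Proceedings of STOC, 2021.

[9] F. Feng, C. Ding, and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814, 2024.

[10] M. Ghadiri, R. Peng, and S. S. Vempala, *The bit complexity of efficient continuous optimization*, in Proceedings of FOCS, 2023.

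[11] A. Gleixner and D. E. Steffy, *Linear programming using limited-precision oracles*, Mathematical Programming, 183 (2020), pp. 525–554.

[12] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, SIAM, second ed., 2002.

[13] B. Jansen, C. Roos, T. Terlaky, and J.-P. Vial, *Primal-dual target-following algorithms for linear programming*, Annals of Operations Research, 62 (1996), pp. 197–231.

[14] C. Kanzow, I. Ferenczi, and M. Fukushima, *On the local convergence of semismooth Newton methods for linear and nonlinear second-order cone programs without strict complementarity*, SIAM Journal on Optimization, 20 (2009), pp. 297–320.

[15] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[16] D. E. Knuth, *The analysis of algorithms*, in Actes du Congrès International des Mathématiciens (Nice, 1970), vol. 3, pp. 269–274.

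[17] L. Kong, *Quadratic convergence of a smoothing Newton method for symmetric cone programming without strict complementarity*, Positivity, 16 (2012), pp. 297–319.

[18] D. H. Lehmer, *Euclid's algorithm for large numbers*, American Mathematical Monthly, 45 (1938), pp. 227–233.

[19] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[20] A. Mohammad-Nezhad and T. Terlaky, *Quadratic convergence to the optimal solution of second-order conic optimization without strict complementarity*, ISE Technical Report 17T-014, Lehigh University, version of July 2018.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[22] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[23] A. Novocin, D. Stehlé, and G. Villard, *An LLL-reduction algorithm with quasi-linear time complexity*, in Proceedings of STOC, 2011.

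[24] A. Schönhage, *Schnelle Berechnung von Kettenbruchentwicklungen*, Acta Informatica, 1 (1971), pp. 139–144.

[25] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[26] T. Terlaky and Z. Wang, *On the identification of the optimal partition of second order cone optimization problems*, SIAM Journal on Optimization, 24 (2014), pp. 385–414.

[27] P. M. Vaidya, *An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations*, Mathematical Programming, 47 (1990), pp. 175–201.
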